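\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hp}{\widehat\partial}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title[Higher-order multipliers and the value function]{Higher-order multipliers and an exact formula for the directional subdifferential of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

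\begin{abstract}
The estimates of Bai and Ye for the directional limiting and singular subdifferentials of the value function contain a set of multipliers that is independent of the direction, unless the solutions move at a Lipschitz rate. Under weaker hypotheses we prove a decreasing family of smaller estimates, one for each order $r\ge1$, and a correspondingly weaker sufficient condition for directional Lipschitz continuity. For $C^r$ or semialgebraic data, a semialgebraic constraint set and growth of order $r$, the multipliers of order $r$ give the directional subdifferential exactly in almost every direction. For nonlinear, second-order cone and semidefinite programs we compute the multipliers of order two from first and second derivatives. Under Robinson's constraint qualification and the second-order sufficient condition, the resulting estimate is attained in all nonzero directions at once after a negligible change of the objective.
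\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the family of problems
\[
(P_x)\qquad \min_{y\in\R^m}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Gamma,
\]
indexed by $x\in\R^n$. The maps $f:\R^{n+m}\to\R$ and $P:\R^{n+m}\to\R^l$ are locally Lipschitz and $\Gamma\subseteq\R^l$ is closed. The feasible map, the value function and the solution map are
\[
\F(x):=\{y\mid P(x,y)\in\Gamma\},\qquad V(x):=\inf_{y\in\F(x)}f(x,y),\qquad S(x):=\argmin_{y\in\F(x)}f(x,y).
\]
We ask which Lagrange multipliers of $(P_{\bar x})$ produce subgradients of $V$ when the parameter leaves $\bar x$ in a given direction $u$.

Gauvin and Dubeau \cite{GD} bounded the Clarke subdifferential of $V$ for smooth nonlinear programs by the convex hull of the $x$-gradients of the Lagrangian, taken over all solutions and multipliers. Clarke \cite{Cl} treated nonsmooth programs, and Lucet and Ye \cite{LY} the limiting and singular subdifferentials. The set of multipliers was reduced by Rockafellar \cite{R83} through second-order necessary conditions, and by Ye and Zhang \cite{YZ} through enhanced multipliers. These subdifferential estimates do not involve a direction.

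Directional subdifferentials go back to Ginchev and Mordukhovich \cite{GM} and Gfrerer \cite{Gf}. They were applied to value functions in \cite{LWY,BGO,BM,BYb}. The work closest to ours is that of Bai and Ye \cite[Theorems 3.1--3.3]{BY}, which Mao and Ye \cite{MY} have since taken up in Asplund spaces. Under metric subregularity, Bai and Ye estimate $\partial V(\bar x;u)$ and $\partial^\infty V(\bar x;u)$ by the union of two sets. The first consists of multipliers in directions $(u,v)$. The second consists of multipliers in directions $(0,v)$, and they remove it only when $S$ is inner calm or inner calm*. At a given solution the second set is independent of $u$. For a smooth nonlinear program with a nonzero critical direction it contains every Lagrange multiplier, so the estimate at that solution is the nondirectional one.

We remove this defect by measuring $x-\bar x$ on the scale $s^r$ and $y-\bar y$ on the scale $s$. This leads to multipliers of order $r$, and to the following results.
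\begin{itemize}
\item[(1)] For Lipschitz data and any closed $\Gamma$, the multipliers of order $r$ estimate both subdifferentials. The estimates decrease as $r$ grows, and all lie inside those of \cite{BY}. The derivability and continuity hypotheses of \cite{BY} are not needed (Theorems \ref{main} and \ref{lip}).
\item[(2)] Suppose that $\Gamma$ is semialgebraic, the data are $C^r$ or semialgebraic, and there are finitely many solutions, each with growth of order $r$. Then we obtain an equality for $\partial V(\bar x;u)$ for all $u$ outside a closed cone of dimension less than $n$ (Theorem \ref{exact}). The order of growth cannot be relaxed, and the exceptional cone cannot be omitted.
\item[(3)] For smooth conic programs with Lagrangian $L$, multiplier set $\Lambda$ and critical cone $C$, the multipliers of order two in direction $(u,v)$ are exactly the solutions of
\begin{equation}\label{intro}
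\lambda\in\argmax_{\mu\in\Lambda}\big\{\ip{\nabla_xL(\mu)}{u}+\tfrac12\ip{\nabla^2_{yy}L(\mu)v}{v}\big\},\qquad -\nabla^2_{yy}L(\lambda)v\in N_C(v).
\end{equation}
This makes (1) and (2) explicit (Theorem \ref{smooth}). In the sense of Theorem \ref{sharp}, the estimate is best possible in the exceptional directions too.
\end{itemize}

Several ingredients have a history. The scale $\|y-\bar y\|\sim\|x-\bar x\|^{1/2}$ and the minimax problem behind \eqref{intro} come from the theory of H\"older stable solutions; see Gauvin and Janin \cite{GJ}, Bonnans, Cominetti and Shapiro \cite{BCS}, and \cite[Chapters 4 and 5]{BS}. That theory describes values, solutions and, for nonlinear programs, limits of multipliers along a path, under directional regularity and second-order sufficient conditions. Our upper estimates need neither. For nonlinear programs and $v\ne0$, the second relation in \eqref{intro} says that $\lambda$ is critical in the sense of Izmailov and Solodov \cite{IS}. The link between criticality and the failure of Lipschitz stability is well known \cite{IS,MS}. Weighted limits similar to ours define the pseudo-coderivatives of \cite{Gf2,BM2}. The proof of (2) uses the principle that chain rules survive limits of semialgebraic families, as in Schechtman \cite{Sch}, and an identity akin to the semismoothness theorem of \cite{BDL}. Our function $V$ need not be semialgebraic, and we prove the version we use.

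Section 2 fixes notation and proves two auxiliary results. Section 3 contains the estimates, the Lipschitz criterion and the exact formula. Section 4 treats smooth, additively perturbed and semialgebraic problems.

\section{Preliminaries and preliminary results}

Throughout, $V(\bar x)$ is finite. We write $z=(x,y)$, and $\bar z=(\bar x,\bar y)$ once $\bar y\in S(\bar x)$ has been chosen. We put
\[
L^\alpha(z,\lambda):=\alpha f(z)+\ip{\lambda}{P(z)}.
\]
The notation $t_k\downarrow0$ means $0<t_k\to0$, and $x^k\xrightarrow{u}\bar x$ means $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$ and $u^k\to u$. As in \cite{RW}, $\hp$ and $\partial$ are the regular and limiting subdifferentials, and $\widehat N$ and $N$ are the corresponding normal cones, which are empty outside the set. The polar of a cone $C$ is $C^\circ$. Subsequences are not relabelled.

\begin{defn}[Directional Subdifferentials]\label{dsub}
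Let $\varphi$ be finite at $\bar x$. Consider the limits of $\alpha_k\hat\zeta^k$, where $\hat\zeta^k\in\hp\varphi(x^k)$, $x^k\xrightarrow{u}\bar x$ and $\varphi(x^k)\to\varphi(\bar x)$. Those with $\alpha_k=1$ form $\partial\varphi(\bar x;u)$, and those with $\alpha_k\downarrow0$ form $\partial^\infty\varphi(\bar x;u)$. We also denote these sets by $\partial^1\varphi(\bar x;u)$ and $\partial^0\varphi(\bar x;u)$. The directional normal cone is $N_\Gamma(p;d):=\partial\delta_\Gamma(p;d)$, where $\delta_\Gamma$ is the indicator function.
\end{defn}

\begin{defn}[Directional Derivatives]\label{dini}
The lower and upper limits of $(\varphi(\bar x+tu')-\varphi(\bar x))/t$ as $t\downarrow0$ and $u'\to u$ are $\varphi'_-(\bar x;u)$ and $\varphi'_+(\bar x;u)$. If they agree we write $\varphi'(\bar x;u)$. For a vector-valued map, $D\varphi(\bar x)(u)$ is the set of cluster points of this quotient.
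\end{defn}

\begin{defn}[Directional Lipschitz Continuity]
For $0<\varepsilon<1$, let $U_\varepsilon(0)$ be the open ball of radius $\varepsilon$ about $\bar x$. For $u\ne0$ let
\[
U_\varepsilon(u):=\Big\{x\ \Big|\ 0<\|x-\bar x\|<\varepsilon,\ \Big\|\frac{x-\bar x}{\|x-\bar x\|}-\frac u{\|u\|}\Big\|<\varepsilon\Big\}.
\]
A function is Lipschitz in direction $u$ if it is Lipschitz on $U_\varepsilon(u)\cup\{\bar x\}$ for some $\varepsilon$.
\end{defn}

This agrees with the notion in \cite{BGO,BY}. The sets $U_\varepsilon(u)$ are open and convex. A sequence satisfies $x^k\xrightarrow{u}\bar x$ exactly when it eventually lies in each of them.

\begin{defn}[Directional Error Bound]
The error bound holds at $\bar y$ in direction $u$ if there are $\kappa,\varepsilon>0$ such that
\begin{equation}\label{eb}
\dist(z,\gph\F)\le\kappa\dist(P(z),\Gamma)
\end{equation}
whenever $x\in U_\varepsilon(u)$ and $\|y-\bar y\|<\varepsilon$.
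\end{defn}

For $u=0$ this is the metric subregularity of $\Gamma-P$ at $(\bar z,0)$, which is assumed in \cite{BY}. It implies the error bound in every direction. The next result is an approximate multiplier rule of a standard kind, based on Clarke's exact penalization \cite{Cl}.

\begin{prop}\label{fuzzy}
Let $z^0=(x^0,y^0)\in\gph S$ and $\zeta\in\hp V(x^0)$. Suppose that near $z^0$ the function $f$ is $\ell$-Lipschitz and \eqref{eb} holds. Put $c:=\kappa(\ell+\|\zeta\|+1)$. For each $\varepsilon\in(0,1)$ there are $z$, $p\in\Gamma$, $\lambda\in\widehat N_\Gamma(p)$ and $g\in\hp L^1(\cdot,\lambda)(z)$ such that
\[
\|\lambda\|\le c,\qquad \max\{\|z-z^0\|,\ \|p-P(z)\|,\ \|g-(\zeta,0)\|\}\le2\varepsilon.
\]
\end{prop}

\begin{proof}
On $\gph\F$ we have $f(z)\ge V(x)$, with equality at $z^0$. So $z^0$ is a local minimizer over $\gph\F$ of $\phi(z):=f(z)-\ip\zeta x+\varepsilon\|z-z^0\|$. Comparing $z$ with a nearest point of $\gph\F$ and using \eqref{eb}, we get
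\[
\phi(z)+c\dist(P(z),\Gamma)\ge\phi(z^0)
\]
on a closed ball $B$ about $z^0$. For $\nu>0$ put $n_\nu(a):=(\|a\|^2+\nu^2)^{1/2}$, and let $(z,p)$ minimize
\[
f(z)-\ip\zeta x+\varepsilon n_\nu(z-z^0)+\|z-z^0\|^2+c\,n_\nu(P(z)-p)
\]
over $B\times\Gamma$. Comparison with $(z^0,P(z^0))$ gives $\|z-z^0\|^2\le(\varepsilon+c)\nu$.

The point $p$ is a nearest point of $\Gamma$ to $P(z)$. Hence $\|p-P(z)\|\le\|P(z^0)-P(z)\|$, and $\lambda:=c\nabla n_\nu(P(z)-p)$ lies in $\widehat N_\Gamma(p)$ and has norm at most $c$. Since $P$ is Lipschitz,
\[
c\,n_\nu(P(z')-p)=c\,n_\nu(P(z)-p)+\ip\lambda{P(z')-P(z)}+o(\|z'-z\|).
\]
For small $\nu$ the point $z$ is interior to $B$, so
\[
g:=(\zeta,0)-\varepsilon\nabla n_\nu(z-z^0)-2(z-z^0)\in\hp L^1(\cdot,\lambda)(z).
\]
The three bounds hold once $\nu$ is small enough.
\end{proof}

We use the following facts on semialgebraic sets \cite{BCR,vdD}. Sets defined from them by first-order formulas are semialgebraic. Semialgebraic set-valued maps with nonempty values have semialgebraic selections. A semialgebraic map is $C^2$ on the cells of a finite cylindrical decomposition, which can be chosen compatible with finitely many given sets. A semialgebraic function of one variable is piecewise monotone. Finally, a semialgebraic subset of $\R^n$ with empty interior has a closure of dimension less than $n$, and hence of measure zero.

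\begin{prop}\label{curves}
Let $\Sigma\subseteq(0,\infty)\times\R^d$ be semialgebraic, with fibres $\Sigma_s$, and let $\Sigma_0:=\limsup_{s\downarrow0}\Sigma_s$. Let $\sigma_0:I\to\Sigma_0$ be semialgebraic on an open interval. Then there are an open subinterval $J$ on which $\sigma_0$ is $C^1$ and, for all small $s>0$, semialgebraic $C^1$ curves $\sigma_s:J\to\Sigma_s$ with $(\sigma_s,\dot\sigma_s)\to(\sigma_0,\dot\sigma_0)$ pointwise as $s\downarrow0$.
\end{prop}

\begin{proof}
The set of $s$ with $\Sigma_s\neq\emptyset$ is semialgebraic and accumulates at $0$, so it contains an interval $(0,s_0)$. For each $\tau$, the semialgebraic function $s\mapsto\dist(\sigma_0(\tau),\Sigma_s)$ has lower limit $0$ as $s\downarrow0$, and so tends to $0$. Choose a semialgebraic map $(\tau,s)\mapsto\sigma_s(\tau)\in\Sigma_s$ with
\[
\|\sigma_s(\tau)-\sigma_0(\tau)\|\le\dist(\sigma_0(\tau),\Sigma_s)+s.
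\]
Decompose $I\times(0,s_0)$ so that on each open cell this map is $C^2$ and the second $\tau$-derivative of each coordinate has constant sign. The lowest cell over an open interval contains a box $J\times(0,\bar s)$. Shrink $J$ so that $\sigma_0$ is $C^1$ on it. Each coordinate of $\sigma_s$ is convex on $J$ for all $s<\bar s$, or concave for all $s<\bar s$. When differentiable convex functions converge pointwise to a differentiable function, their derivatives converge too \cite[Theorem 25.7]{R70}.
\end{proof}

\section{Directional subdifferentials of the value function}

We begin with one condition that covers the four stability hypotheses of \cite{BY}. The directional solution set $S(\bar x;u)$ consists of those $\bar y\in S(\bar x)$ that are limits of $y^k\in S(x^k)$ with $x^k\xrightarrow{u}\bar x$.

\begin{defn}[Attracting Set]
A set $Y\subseteq S(\bar x)$ is attracting in direction $u$ if every sequence $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$, $u^k\to u$ and $\limsup_kV(x^k)\le V(\bar x)$ has a subsequence along which some $y^k\in S(x^k)$ converge to a point $\bar y\in Y$. It is attracting with rate $1/r$ if one can also arrange $\|y^k-\bar y\|^r=O(t_k)$.
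\end{defn}

Along such a subsequence $V(x^k)\to V(\bar x)$. Recall that restricted inf-compactness in direction $u$ requires a compact set $\Omega_u$ and $\varepsilon>0$ such that $S(x)\cap\Omega_u\neq\emptyset$ whenever $x\in U_\varepsilon(u)$ and $V(x)<V(\bar x)+\varepsilon$. Since $f$ is continuous and $\gph\F$ is closed, it makes $Y=S(\bar x;u)\cap\Omega_u$ attracting. This is case (i) of \cite[Theorem 3.1]{BY}. In case (ii), inner calmness*, the set $S(\bar x;u)$ is attracting with rate $1$. In cases (iii) and (iv), inner semicontinuity and inner calmness, the set $\{\bar y\}$ is attracting, with rate $1$ in case (iv).

\begin{defn}[Multipliers of Order $r$]\label{mult}
Let $r\ge1$, $\alpha\in\{0,1\}$, $\bar y\in S(\bar x)$, $(w,v)\in\R^{n+m}$ and $\beta\in[-\infty,\infty]$. We write $(\zeta,\lambda)\in M^\alpha_r(\bar y;w,v,\beta)$ if there are $s_k\downarrow0$ and
\[
(\alpha_k,w^k,v^k,q^k,\beta_k,\zeta^k,\xi^k,\lambda^k)\to(\alpha,w,v,0,\beta,\zeta,0,\lambda),\qquad\alpha_k>0,
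\]
such that $z^k:=(\bar x+s_k^rw^k,\bar y+s_kv^k)$ satisfies
\begin{equation}\label{sys}
\begin{gathered}
(\zeta^k,s_k^{r-1}\xi^k)\in\hp L^{\alpha_k}(\cdot,\lambda^k)(z^k),\qquad\lambda^k\in\widehat N_\Gamma(P(z^k)+s_k^rq^k),\\
f(z^k)=f(\bar z)+s_k^r\beta_k.
\end{gathered}
\end{equation}
We call $(w,v)$ the direction and $\beta$ the level.
\end{defn}

Rescaling $s_k$ shows that
\begin{equation}\label{hom}
M^\alpha_r(\bar y;w,v,\beta)=M^\alpha_r(\bar y;\tau w,\tau^{1/r}v,\tau\beta)\qquad(\tau>0).
\end{equation}
Put $I_1(u):=[V'_-(\bar x;u),V'_+(\bar x;u)]$. Let $I_0(u)$ consist of $0$, together with $[-\infty,0)$ if $V'_-(\bar x;u)=-\infty$, and with $(0,\infty]$ if $V'_+(\bar x;u)=\infty$. Given $Y$, define
\begin{align*}
X^\alpha_r(u)&:=\{\zeta\mid(\zeta,\lambda)\in M_r^\alpha(\bar y;u,v,\beta),\ \bar y\in Y,\ v\in\R^m,\ \beta\in I_1(u)\},\\
W^\alpha_r(u)&:=\{\zeta\mid(\zeta,\lambda)\in M_r^\alpha(\bar y;0,v,\beta),\ \bar y\in Y,\ \|v\|=1,\ \beta\in I_0(u)\},\\
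Z^\alpha_r(u)&:=X^\alpha_r(u)\cup W^\alpha_r(u).
\end{align*}

For comparison, the estimate of \cite{BY} is $X^\alpha_{\rm BY}(u)\cup W^\alpha_{\rm BY}$. These sets collect the $\zeta$ for which some $\bar y\in Y$, $v$, $\lambda$ and $d$ satisfy
\begin{equation}\label{by}
\begin{gathered}
(\zeta,0)\in\alpha\partial f(\bar z;(w,v))+\partial\ip\lambda P(\bar z;(w,v)),\\
\lambda\in N_\Gamma(P(\bar z);d),\qquad d\in DP(\bar z)(w,v),\\
f'_-(\bar z;(w,v))\le V'_+(\bar x;w),\qquad V'_-(\bar x;w)\le f'_+(\bar z;(w,v)).
\end{gathered}
\end{equation}
Here $w=u$ for the first set, while $w=0$ and $\|v\|=1$ for the second. The Dini derivatives in \cite{BY} are defined along rays, but the proofs there use them in the sense of Definition \ref{dini}. We read \eqref{by} in that sense.

\begin{lemma}\label{blow}
Suppose that the error bound holds at $\bar y\in S(\bar x)$ in direction $u$.
\begin{itemize}
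\item[(a)] Let $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$ and $u^k\to u$. Let $y^k\in S(x^k)$, $\hat\zeta^k\in\hp V(x^k)$, $0<\alpha_k\to\alpha$ and $\alpha_k\hat\zeta^k\to\zeta$. If $s_k\downarrow0$ and
\[
\frac{t_k}{s_k^r}\to\theta\in\R,\qquad\frac{y^k-\bar y}{s_k}\to v,\qquad\frac{V(x^k)-V(\bar x)}{s_k^r}\to\beta,
\]
then $(\zeta,\lambda)\in M^\alpha_r(\bar y;\theta u,v,\beta)$ for some $\lambda$.
\item[(b)] If $M^\alpha_r(\bar y;u,v,\beta)\ne\emptyset$, there are points $z^k=(\bar x+s_k^rw^k,\bar y+s_kv^k)\in\gph\F$ with $s_k\downarrow0$, $(w^k,v^k)\to(u,v)$ and $(f(z^k)-f(\bar z))/s_k^r\to\beta$. In particular $V'_-(\bar x;u)\le\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For large $k$, Proposition \ref{fuzzy} applies at $(x^k,y^k)$ with constants $\kappa,\ell$ independent of $k$. Take $\varepsilon=s_k^r/k$, and call the resulting objects $z^k,p^k,\hat\lambda^k,g^k$. The vectors $\lambda^k:=\alpha_k\hat\lambda^k$ are bounded, so we may assume that they converge. Define
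\[
(\zeta^k,s_k^{r-1}\xi^k):=\alpha_kg^k,\qquad s_k^rq^k:=p^k-P(z^k).
\]
Then $(\zeta^k,\xi^k,q^k)\to(\zeta,0,0)$ and the inclusions in \eqref{sys} hold. Since $z^k=(x^k,y^k)+o(s_k^r)$ and $f(z^k)=V(x^k)+o(s_k^r)$, the direction is $(\theta u,v)$ and the level is $\beta$.

(b) By \eqref{eb}, the points in Definition \ref{mult} lie within $o(s_k^r)$ of $\gph\F$. Replace them by nearest points of $\gph\F$.
\end{proof}

\begin{thm}\label{main}
Let $Y$ be attracting in direction $u$, and let the error bound hold in direction $u$ at each $\bar y\in Y$. Let $\alpha\in\{0,1\}$ and $r\ge1$.
\begin{itemize}
\item[(i)] $\partial^\alpha V(\bar x;u)\subseteq Z^\alpha_r(u)$.
\item[(ii)] If $Y$ is attracting with rate $1/r$, then $\partial^\alpha V(\bar x;u)\subseteq X^\alpha_r(u)$.
\item[(iii)] $Z^\alpha_r(u)\subseteq Z^\alpha_\rho(u)$ for $1\le\rho<r$. Moreover $X^\alpha_1(u)\subseteq X^\alpha_{\rm BY}(u)$ and $W^\alpha_1(u)\subseteq W^\alpha_{\rm BY}$.
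\end{itemize}
\end{thm}

\begin{proof}
(i), (ii) Let $\zeta\in\partial^\alpha V(\bar x;u)$, with $x^k=\bar x+t_ku^k$ as in Definition \ref{dsub}. Along a subsequence there are $y^k\in S(x^k)$ converging to some $\bar y\in Y$. Put $Q_k:=(V(x^k)-V(\bar x))/t_k$. After passing to further subsequences, one of two cases occurs.

Case I: $\|y^k-\bar y\|^r/t_k$ is bounded. Take $s_k:=t_k^{1/r}$. Lemma \ref{blow}(a) applies with $\theta=1$ and $\beta=\lim Q_k\in I_1(u)$. Hence $\zeta\in X^\alpha_r(u)$.

Case II: $\|y^k-\bar y\|^r/t_k\to\infty$. Take $s_k:=\|y^k-\bar y\|$. The lemma applies with $\theta=0$, $\|v\|=1$ and $\beta=\lim Q_kt_k/s_k^r$. If $\beta>0$ then $Q_k\to\infty$, and if $\beta<0$ then $Q_k\to-\infty$. So $\beta\in I_0(u)$ and $\zeta\in W^\alpha_r(u)$.

Under the hypothesis of (ii), the $y^k$ can be chosen so that Case I occurs.

(iii) Let $\zeta\in Z_r^\alpha(u)$, with sequences as in Definition \ref{mult}, and put $\tau_k:=s_k\|v^k\|$. We keep $z^k,\alpha_k,\zeta^k,\lambda^k$ and change the scale to $\tilde s_k$, again passing to subsequences.

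If $\tau_k^\rho/s_k^r$ is bounded, then $v=0$, so the direction was $(u,0)$ and $\beta\in I_1(u)$. Take $\tilde s_k:=s_k^{r/\rho}$. The new direction has the form $(u,\tilde v)$ and the level is unchanged.

If $\tau_k^\rho/s_k^r\to\infty$, take $\tilde s_k:=\tau_k$. The new direction is $(0,\tilde v)$ with $\|\tilde v\|=1$. The new level $\lim\beta_ks_k^r/\tau_k^\rho$ can be positive only if $\beta=\infty$, and negative only if $\beta=-\infty$. So it lies in $I_0(u)$.

In both cases $\tilde s_k^{\,\rho}\ge s_k^r$ for large $k$, and therefore $\tilde s_k^{\,\rho-1}\ge s_k^{r-r/\rho}\ge s_k^{r-1}$. Thus the errors $s_k^rq^k$ and $s_k^{r-1}\xi^k$ are $o(\tilde s_k^{\,\rho})$ and $o(\tilde s_k^{\,\rho-1})$. This shows $\zeta\in Z^\alpha_\rho(u)$.

Finally let $r=1$. Then $z^k\to\bar z$ in direction $(w,v)$. The sum rule for Lipschitz functions gives
\[
(\zeta^k,\xi^k)\in\alpha_k\partial f(z^k)+\partial\ip\lambda P(z^k)+O(\|\lambda^k-\lambda\|).
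\]
The subgradients on the right are bounded, and limiting subgradients may replace regular ones in Definition \ref{dsub} by \cite[Proposition 2.2]{BY}. Passing to the limit gives the first line of \eqref{by}. The second line holds for any cluster point $d$ of $(P(z^k)-P(\bar z))/s_k$, because $q^k\to0$.

Since $f'_-(\bar z;(w,v))\le\beta\le f'_+(\bar z;(w,v))$, the third line holds if $\beta\in I_1(w)$. So it remains to check $I_0(u)\subseteq I_1(0)$. Clearly $0\in I_1(0)$. If $Q_k\to\pm\infty$ along $\bar x+t_ku^k$, choose $c_k\to\infty$ with $c_kt_k\to0$ and $Q_k/c_k\to\pm\infty$. Writing $t_ku^k=(c_kt_k)(u^k/c_k)$ shows that $V'_\pm(\bar x;0)=\pm\infty$.
\end{proof}

To pass from the singular estimate to Lipschitz continuity, we truncate $V$.

\begin{lemma}\label{trunc}
Let $Y$ be attracting in direction $u$. There is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\psi\le V(\bar x)+\varepsilon_0$ be Lipschitz on $U_\varepsilon(u)$. If the sets $\hp V(x)$ are uniformly bounded over the $x\in U_\varepsilon(u)$ with $V(x)\le\psi(x)$, then $g:=\min\{V,\psi\}$ is Lipschitz on $U_\varepsilon(u)$.
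\end{lemma}

\begin{proof}
For some $\varepsilon_0$, every $x\in U_{\varepsilon_0}(u)$ with $V(x)<V(\bar x)+\varepsilon_0$ has a solution of norm at most $1/\varepsilon_0$. Otherwise the counterexamples for $\varepsilon_0=1/k$ would contradict the attraction property. In particular $g$ is finite.

Suppose that $x^k\to x\in U_\varepsilon(u)$ and $\lim g(x^k)<\psi(x)$. For large $k$ we have $g(x^k)=V(x^k)=f(x^k,y^k)$ with bounded $y^k\in S(x^k)$. A cluster point of $y^k$ is feasible at $x$, so $V(x)\le\lim g(x^k)$. Hence $g$ is lower semicontinuous.

We have $\hp g(x)\subseteq\hp V(x)$ if $V(x)\le\psi(x)$, and $\hp g(x)\subseteq\hp\psi(x)$ otherwise. So the regular subgradients of $g$ are uniformly bounded. By \cite[Theorem 9.13]{RW}, $g$ is locally Lipschitz with a uniform modulus. The set $U_\varepsilon(u)$ is convex, and the claim follows.
\end{proof}

\begin{thm}\label{lip}
Under the hypotheses of Theorem \ref{main}, suppose that $S(\bar x;u)\neq\emptyset$ and $Z^0_r(u)\subseteq\{0\}$ for some $r\ge1$. Then $V$ is Lipschitz in direction $u$, and
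\[
\emptyset\ne\partial V(\bar x;u)\subseteq Z^1_r(u).
\]
If $Y$ is attracting with rate $1/r$, then $Z$ may be replaced by $X$ in both places.
\end{thm}

\begin{proof}
Theorem \ref{main} gives $\partial^\infty V(\bar x;u)\subseteq\{0\}$. We claim that Lemma \ref{trunc} applies with $\psi:=V(\bar x)+\varepsilon$ for small $\varepsilon$. If not, there are $x^k\in U_{1/k}(u)$ with $V(x^k)\le V(\bar x)+1/k$, and $\hat\zeta^k\in\hp V(x^k)$ with $\|\hat\zeta^k\|\to\infty$. By attraction, $V(x^k)\to V(\bar x)$ along a subsequence. A cluster point of $\hat\zeta^k/\|\hat\zeta^k\|$ along it is a nonzero singular subgradient, a contradiction.

So $g=\min\{V,\psi\}$ is Lipschitz on $U_\varepsilon(u)$. As $S(\bar x;u)\ne\emptyset$, it tends to $V(\bar x)$ along some sequence $x^k\xrightarrow{u}\bar x$. Hence it is Lipschitz on $U_\varepsilon(u)\cup\{\bar x\}$, and it equals $V$ on the part of this set near $\bar x$. By Rademacher's theorem $V$ has bounded gradients along a sequence $x^k\xrightarrow{u}\bar x$, so $\partial V(\bar x;u)\neq\emptyset$. The inclusion is Theorem \ref{main}.
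\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{lip} imply all four parts of \cite[Theorems 3.1--3.3]{BY}. They need no derivability of $\Gamma$, no directional differentiability of $P$, and no directional continuity of $V$. The condition $S(\bar x;u)\ne\emptyset$ is implied by the hypotheses of \cite[Theorem 3.3]{BY}. Example \ref{ex} shows that order two can reduce an unbounded estimate to a single point.
\end{remark}

We turn to exactness. Put $|z|_r:=\|x-\bar x\|^{1/r}+\|y-\bar y\|$.

\begin{defn}[Negligible Map]
A map $h$ is negligible of order $r$ at $\bar z$ if it is $C^1$ near $\bar z$, $h(\bar z)=0$, $\nabla_xh(\bar z)=0$, and $\nabla_yh(z)=o(|z|_r^{r-1})$ as $z\to\bar z$.
\end{defn}

For such a map, integration from $(x,\bar y)$ to $(x,y)$ gives $h(z)=o(|z|_r^r)$. Adding $h$ to $(f,P)$ therefore changes $q^k,\beta_k,\zeta^k,\xi^k$ in \eqref{sys} by null sequences. Thus \emph{the sets $M^\alpha_r$ do not change when a negligible map of order $r$ is added to $(f,P)$}. In particular, for $C^r$ data with $r$ an integer, they depend only on $\Gamma$ and the Taylor polynomial of degree $r$ at $\bar z$. We use two assumptions.
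\begin{itemize}
\item[(A)] The number $r\geq 1$ is rational, $Y\subseteq S(\bar x)$ is finite, and $\Gamma$ is semialgebraic. For each $\bar y\in Y$, the map $(f,P)$ is, near $\bar z$, the sum of a semialgebraic Lipschitz map and a negligible map of order $r$.
\item[(G)] There are $c_1,c_2>0$ such that, for each $\bar y\in Y$ and all $z\in\gph\F$ near $\bar z$,
\[
f(x,y)\ge V(\bar x)+c_1\|y-\bar y\|^r-c_2\|x-\bar x\|.
\]
\end{itemize}
The condition on $(f,P)$ in (A) holds for all $C^r$ data. Define
\begin{align*}
G^\alpha&:=\{(w,\beta,\zeta)\mid\beta\in\R,\ (\zeta,\lambda)\in M^\alpha_r(\bar y;w,v,\beta)\text{ for some }\bar y\in Y,\ v,\ \lambda\},\\
K_r(u)&:=\{\zeta\mid(u,\beta,\zeta)\in G^1\text{ for some }\beta\},\qquad E_r(u):=\argmin_{\zeta\in K_r(u)}\ip\zeta u.
\end{align*}
Unlike \eqref{by}, these definitions do not involve the derivatives of $V$.

\begin{prop}\label{structure}
Assume {\rm(A)}.
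\begin{itemize}
\item[(a)] If $(w,\beta,\zeta)\in G^1$, then $\beta=\ip\zeta w$.
\item[(b)] For each $w$, the function $\ip\cdot w$ takes finitely many values on $K_r(w)$.
\item[(c)] There is a closed semialgebraic cone $\mathcal N\ni0$ of dimension less than $n$ such that, for $w\notin\mathcal N$, the set $E_r(w)$ has at most one element, and $(w,\beta,\zeta)\in G^0$ implies $\zeta=0$.
\end{itemize}
\end{prop}

\begin{proof}
Discard the negligible terms, so that $(f,P)$ is semialgebraic on an open ball about each $\bar z$. For fixed $\bar y$, let $\Sigma_s$ be the set of tuples $(a,w,v,q,\beta,\zeta,\xi,\lambda)$ with $a>0$ that satisfy \eqref{sys} at scale $s$, with $a$ in place of $\alpha_k$ and with $z$ in that ball. This family is semialgebraic. The set $G^\alpha$ is the union over $Y$ of the projections of $\Sigma_0\cap\{a=\alpha,\ q=0,\ \xi=0\}$, so it is semialgebraic too.

Consider a semialgebraic $C^1$ curve in $\Sigma_s$, with $s>0$ fixed. Except at finitely many points, $P(z)$ is differentiable along it. Apply the definitions of a regular normal and a regular subgradient along the curve, in both orientations. This gives
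\[
\ip\lambda{\tfrac d{d\tau}P(z)+s^r\dot q}=0,\qquad as^r\dot\beta+\ip\lambda{\tfrac d{d\tau}P(z)}=s^r\ip\zeta{\dot w}+s^r\ip\xi{\dot v}.
\]
Hence, at all points by continuity,
\begin{equation}\label{form}
a\dot\beta=\ip\zeta{\dot w}+\ip\xi{\dot v}+\ip\lambda{\dot q}.
\end{equation}
The scale $s$ has cancelled. Now take any semialgebraic curve in $G^\alpha$. On a subinterval it lifts to a semialgebraic curve in $\Sigma_0$ for one $\bar y$, with $a=\alpha$, $q=0$ and $\xi=0$. By Proposition \ref{curves} we can pass to the limit in \eqref{form} on a further subinterval, and obtain
\begin{equation}\label{chain}
\alpha\dot\beta=\ip\zeta{\dot w}.
\end{equation}
The same applies to every subinterval. So for a semialgebraic $C^1$ curve in $G^\alpha$, the identity holds on a dense set and hence everywhere.

(a) By \eqref{hom}, the curve $\tau\mapsto(\tau w,\tau\beta,\zeta)$ lies in $G^1$ for $\tau>0$. Apply \eqref{chain}.

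(b) Otherwise, by (a), the levels at $w$ contain an interval. A selection gives a curve $\beta\mapsto(w,\beta,\zeta(\beta))$ in $G^1$, and \eqref{chain} reads $1=0$.

(c) Let $\mathcal N_0$ be the set of $w$ with $(w,\beta,\zeta)\in G^0$ for some $\beta$ and some $\zeta\ne0$. Let $\mathcal N_1$ be the set of $w$ with $(w,\beta,\zeta),(w,\beta,\zeta')\in G^1$ for some $\beta$ and some $\zeta\neq\zeta'$. If either set had an interior point, the witnesses could be chosen as semialgebraic $C^1$ functions of $w$ on a ball. Applying \eqref{chain} along lines would give $\zeta=0$ in the first case and $\zeta=\nabla\beta=\zeta'$ in the second. So both sets have empty interior. By (a) and \eqref{hom}, the closure of $\mathcal N_0\cup\mathcal N_1\cup\{0\}$ serves as $\mathcal N$.
\end{proof}

\begin{thm}\label{exact}
Assume {\rm(A)} and {\rm(G)}. Let $u\ne0$, let $Y$ be attracting in direction $u$, and let the error bound hold in direction $u$ at each $\bar y\in Y$.
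\begin{itemize}
\item[(i)] $\partial V(\bar x;u)\subseteq K_r(u)$.
\item[(ii)] If $V$ is Lipschitz in direction $u$, then $V'(\bar x;u)$ exists, and
\[
V'(\bar x;u)=\min_{\zeta\in K_r(u)}\ip\zeta u,\qquad\emptyset\ne\partial V(\bar x;u)\subseteq E_r(u)=X^1_r(u).
\]
\item[(iii)] If $u\notin\mathcal N$, then
\[
\partial V(\bar x;u)=E_r(u).
\]
Either this set is empty, or it is a singleton and $V$ is Lipschitz in direction $u$.
\end{itemize}
\end{thm}

\begin{proof}
By homogeneity we may assume $\|u\|=1$. Put $b:=V'_-(\bar x;u)$.

\emph{Step 1: proof of (i).} Let $\zeta\in\partial V(\bar x;u)$, with $x^k=\bar x+t_ku^k$ as in Definition \ref{dsub}. Along a subsequence take $y^k\in S(x^k)$ with $y^k\to\bar y\in Y$. Define $s_k$ by
\[
s_k^r:=t_k+|V(x^k)-V(\bar x)|.
\]
By (G), $\|y^k-\bar y\|=O(s_k)$. Along a further subsequence, Lemma \ref{blow}(a) gives $(\theta u,\beta,\zeta)\in G^1$ with $\theta+|\beta|=1$. By Proposition \ref{structure}(a), $\beta=\theta\ip\zeta u$, so $\theta>0$. Using \eqref{hom}, we conclude that along this subsequence
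\begin{equation}\label{slope}
\frac{V(x^k)-V(\bar x)}{t_k}\to\ip\zeta u,\qquad\zeta\in K_r(u).
\end{equation}

\emph{Step 2: bounds on $b$.} If the difference quotients tended to $-\infty$ along some $x^k\xrightarrow{u}\bar x$, attraction and (G) would give $V(x^k)\ge V(\bar x)-c_2\|x^k-\bar x\|$ along a subsequence, which is impossible. Together with Lemma \ref{blow}(b) and Proposition \ref{structure}(a), this gives
\begin{equation}\label{lower}
b>-\infty,\qquad b\le\ip\zeta u\quad\text{for all }\zeta\in K_r(u).
\end{equation}

If $K_r(u)=\emptyset$, then (iii) follows from (i). From now on assume either that $V$ is Lipschitz in direction $u$, or that $u\notin\mathcal N$ and $K_r(u)\ne\emptyset$. In both cases $b$ is finite. Put
\[
\psi(x):=V(\bar x)+(b+1)\|x-\bar x\|,\qquad g:=\min\{V,\psi\}.
\]

\emph{Step 3: $g$ is Lipschitz in direction $u$.} Only the second case needs proof. Suppose that there are $x^k\in U_{1/k}(u)$ with $V(x^k)\le\psi(x^k)$, and $\hat\zeta^k\in\hp V(x^k)$ with $\|\hat\zeta^k\|\to\infty$. Put $t_k:=\|x^k-\bar x\|$. The quotients $(V(x^k)-V(\bar x))/t_k$ are bounded. So attraction and (G) give $y^k\in S(x^k)$ with $\|y^k-\bar y\|^r=O(t_k)$ along a subsequence. Lemma \ref{blow}(a), with $s_k^r=t_k$ and $\alpha_k=1/\|\hat\zeta^k\|$, yields $(u,\beta,\zeta)\in G^0$ with $\|\zeta\|=1$. This contradicts $u\notin\mathcal N$.

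By Lemma \ref{trunc}, $g$ is therefore Lipschitz on some $U_\varepsilon(u)$. It tends to $g(\bar x)$ along a sequence realizing $b$, so it is Lipschitz on $U_\varepsilon(u)\cup\{\bar x\}$.

\emph{Step 4: the truncation is inactive.} The function $Q(t):=(g(\bar x+tu)-g(\bar x))/t$ is continuous for small $t>0$. By Step 3 its cluster values at $0$ form an interval $[b,b']$ with $b'\le b+1$. Take $\beta\in[b,b']$ with $\beta<b+1$, and $t_k\downarrow0$ with $Q(t_k)\to\beta$. By Rademacher's theorem, $g$ is differentiable at some points $x^k=\bar x+t_ku+o(t_k)$. For large $k$ we have $g(x^k)<\psi(x^k)$. Hence $g(x^k)=V(x^k)$ and, since $V\ge g$, also $\nabla g(x^k)\in\hp V(x^k)$. These gradients are bounded. A cluster point $\zeta$ lies in $\partial V(\bar x;u)$, and \eqref{slope} gives $\beta=\ip\zeta u$ with $\zeta\in K_r(u)$.

By Proposition \ref{structure}(b), only finitely many $\beta$ have this form. Hence $b'=b$. Since $g$ is Lipschitz in direction $u$, it follows that $g<\psi$, and so $g=V$, on a smaller set $U_\varepsilon(u)$.

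Thus $V$ is Lipschitz in direction $u$, $V'(\bar x;u)=b$, and $\partial V(\bar x;u)\ne\emptyset$. By \eqref{slope}, each $\zeta\in\partial V(\bar x;u)$ satisfies $\ip\zeta u=b$. By \eqref{lower}, $b$ is the minimum over $K_r(u)$ and $\zeta\in E_r(u)$. Since $I_1(u)=\{b\}$, we also have $E_r(u)=X^1_r(u)$. This proves (ii). If $u\notin\mathcal N$, then $E_r(u)$ has at most one element, and (iii) follows.
\end{proof}

\begin{remark}\label{local}
The proofs in this section use $(P,\Gamma)$ only to describe the closed set $\gph\F$ near the points $(\bar x,\bar y)$ with $\bar y\in Y$. A different local description may be used at each of them.
\end{remark}

The order in (G) cannot exceed the order in (A) by any amount.

\begin{example}
Let $r\ge1$ be an integer and $\rho>r$. Put $\phi(t):=t(\frac12+\frac14\sin\ln t)$ for $t>0$, and $\phi(0):=0$. With $n=1$ and $\bar x=0$, consider
\[
\min y_2\quad\text{s.t.}\quad\phi(|y_1|^\rho)\le y_2,\qquad x+\phi(|y_1|^\rho)-|y_1|^\rho\le y_2.
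\]
The data are $C^r$, the set $Y=\{0\}$ is attracting, and the Mangasarian--Fromovitz condition gives the error bound. Since $\phi(t)\ge t/4$, condition (G) holds with exponent $\rho$. As $0<\phi'<1$, we have $V(x)=\phi(x)$ for $x\ge0$. So
\[
\partial V(0;1)=\big[\tfrac12-\tfrac{\sqrt2}4,\ \tfrac12+\tfrac{\sqrt2}4\big],
\]
whereas $\mathcal N=\{0\}$ and $E_r(1)$ has at most one element.
\end{example}

\section{Application to special cases}

\subsection{Smooth case}

We compute the multipliers of order two under the following assumption at $\bar y$, where $F:=(f,P)$.
\begin{itemize}
\item[(S)] The set $\Gamma$ is a closed convex cone and $P(\bar z)=0$. The map $F$ is $C^1$ near $\bar z$, the map $F(\bar x,\cdot)$ is $C^2$ near $\bar y$, and $\nabla_yF(x,y)-\nabla_yF(\bar x,y)=o(\|x-\bar x\|^{1/2})$ as $z\to\bar z$.
\end{itemize}
The smoothness requirement holds for $C^2$ data. The requirement on $\Gamma$ covers every $C^2$-cone reducible set. Near $P(\bar z)$ such a set has the form $\Xi^{-1}(\Gamma')$, where $\Gamma'$ is a closed convex cone and $\Xi$ is a $C^2$ submersion vanishing at $P(\bar z)$. By Remark \ref{local} we may replace $(P,\Gamma)$ by $(\Xi\circ P,\Gamma')$. The error bound is preserved, because a submersion is metrically regular. Convex polyhedra, second-order cones and semidefinite cones are reducible, with $\Gamma'$ semialgebraic; see \cite[Section 3.4.4]{BS}. For a nonlinear program the reduction simply drops the inactive constraints.

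Subscripts denote partial derivatives at $\bar z$. Suppressing the dependence on $\bar y$, put
\begin{gather*}
\Lambda^\alpha:=\{\lambda\in\Gamma^\circ\mid\alpha f_y+P_y^T\lambda=0\},\qquad C:=\{v\mid P_yv\in\Gamma,\ \ip{f_y}v\le0\},\\
H^\alpha(\lambda):=\nabla^2_{yy}L^\alpha(\bar z,\lambda),\qquad e(w,v):=P_xw+\tfrac12P_{yy}(v,v),\\
\Lambda^\alpha(w,v):=\Big\{\lambda\in\argmax_{\mu\in\Lambda^\alpha}\ip\mu{e(w,v)}\ \Big|\ -H^\alpha(\lambda)v\in N_C(v)\Big\}.
\end{gather*}
The last set is empty unless $v\in C$, and $\Lambda^1(u,v)$ is the solution set of \eqref{intro}.

\begin{prop}\label{explicit}
Assume {\rm(S)}.
\begin{itemize}
\item[(a)] $(\zeta,\lambda)\in M^1_2(\bar y;w,v,\beta)$ if and only if
\[
\lambda\in\Lambda^1(w,v),\qquad\zeta=f_x+P_x^T\lambda,\qquad\beta=\ip\zeta w.
\]
\item[(b)] If $(\zeta,\lambda)\in M^0_2(\bar y;w,v,\beta)$, then $\lambda\in\Lambda^0$ and $\zeta=P_x^T\lambda$. If $\beta$ is also finite, then $\lambda\in\Lambda^0(w,v)$.
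\end{itemize}
\end{prop}

\begin{proof}
By (S), $F$ differs by a negligible map of order two from
\[
F(\bar z)+F_x(x-\bar x)+F_y(y-\bar y)+\tfrac12F_{yy}(y-\bar y,y-\bar y).
\]
So we may assume that $F$ is this polynomial. Substitute
\[
\eta^k:=\xi^k-H^{\alpha_k}(\lambda^k)v^k,\qquad e^k:=e(w^k,v^k)+q^k,\qquad\gamma_k:=\ip{f_y}{v^k}/s_k.
\]
Since $\Gamma$ is a cone, \eqref{sys} becomes
\begin{gather}
\alpha_kf_y+P_y^T\lambda^k=s_k\eta^k,\qquad\lambda^k\in N_\Gamma(P_yv^k+s_ke^k),\label{kkt}\\
\zeta^k=\alpha_kf_x+P_x^T\lambda^k,\qquad\beta_k=\ip{f_x}{w^k}+\tfrac12f_{yy}(v^k,v^k)+\gamma_k.\label{level}
\end{gather}
The requirement $(\xi^k,q^k)\to0$ becomes $\eta^k\to\eta:=-H^\alpha(\lambda)v$ and $e^k\to e:=e(w,v)$.

\emph{Necessity.} In the limit $\lambda\in\Lambda^\alpha$, $P_yv\in\Gamma$ and $\zeta=\alpha f_x+P_x^T\lambda$. The complementarity relation $\ip{\lambda^k}{P_yv^k+s_ke^k}=0$ reads
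\[
\alpha_k\gamma_k=\ip{\eta^k}{v^k}+\ip{\lambda^k}{e^k}.
\]
If $\alpha=1$, this shows that $\gamma_k$ has a finite limit $\gamma$. If $\alpha=0$ and $\beta$ is finite, the same follows from \eqref{level}. In both cases $\ip{f_y}v=0$, so $v\in C$.

By \eqref{kkt}, $\eta^k\in C^\circ$, and hence $\eta\in C^\circ$. For $\mu\in\Lambda^\alpha$, the inequality $\ip\mu{P_yv^k+s_ke^k}\le0$ reads $\ip\mu{e^k}\le\alpha\gamma_k$. Therefore
\[
\ip\mu e\le\alpha\gamma=\ip\eta v+\ip\lambda e\le\ip\lambda e\qquad\text{for all }\mu\in\Lambda^\alpha.
\]
So $\lambda$ is a maximizer. The choice $\mu=\lambda$ gives $\ip\eta v=0$, that is, $\eta\in N_C(v)$. For $\alpha=1$ we also get $\gamma=\ip\lambda e$, and \eqref{level} gives
\[
\beta=\ip\zeta w+\tfrac12\ip{H^1(\lambda)v}v=\ip\zeta w.
\]

\emph{Sufficiency in (a).} Let $\lambda\in\Lambda^1(w,v)$. We claim that the closed convex sets
\[
\Delta_s:=\{(\eta',\mu)\mid\mu\in\Gamma^\circ,\ f_y+P_y^T\mu=s\eta'\}
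\]
converge to $\Delta:=C^\circ\times\Lambda^1$ as $s\downarrow0$. The outer limit lies in $\Delta$, as above. For the inner limit, the vectors $\eta'=\rho(f_y+P_y^T\mu)$ with $\rho\ge0$ and $\mu\in\Gamma^\circ$ form a convex cone whose polar is $C$. So they are dense in $C^\circ$. For such an $\eta'$ and any $\mu'\in\Lambda^1$,
\[
\big(\eta',(1-\rho s)\mu'+\rho s\mu\big)\in\Delta_s\qquad\text{when }\rho s\le1.
\]
This proves the claim.

The condition $\lambda\in\Lambda^1(w,v)$ says that $(v,e)$ is normal to $\Delta$ at $(\eta,\lambda)$. So $(\eta,\lambda)$ is the projection of $(\eta+v,\lambda+e)$ onto $\Delta$. Let $(\eta_s,\lambda_s)$ be the projection of the same point onto $\Delta_s$, and let $(v_s,e_s)$ be the residual. Projections onto convergent closed convex sets converge \cite[Proposition 4.9]{RW}. Hence $(\eta_s,\lambda_s,v_s,e_s)\to(\eta,\lambda,v,e)$. The residual is normal to $\Delta_s$, which means
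\[
\ip{P_yv_s+se_s}{\mu-\lambda_s}\le0\qquad\text{for all }\mu\in\Gamma^\circ.
\]
Equivalently, $\lambda_s\in N_\Gamma(P_yv_s+se_s)$. So \eqref{kkt} holds along any $s_k\downarrow0$, with $\alpha_k=1$ and $w^k=w$. Define $\zeta^k$ and $\beta_k$ by \eqref{level}. The first part of the proof gives $\beta_k\to\ip\zeta w$.
\end{proof}

The second-order sufficient condition (SOSC) holds at $\bar y$ if $\Lambda^1\ne\emptyset$ and each $v\in C\setminus\{0\}$ admits $\mu\in\Lambda^1$ with $\ip{H^1(\mu)v}v>0$. For $\mu\in\Lambda^1$ and $z\in\gph\F$ near $\bar z$ we have $f(z)\ge L^1(z,\mu)$. Hence
\begin{equation}\label{expand}
\begin{split}
f(z)-f(\bar z)\ge{}&\ip{f_x+P_x^T\mu}{x-\bar x}+\tfrac12\ip{H^1(\mu)(y-\bar y)}{y-\bar y}\\
&+o(\|x-\bar x\|+\|y-\bar y\|^2).
\end{split}
\end{equation}

\begin{thm}\label{smooth}
Let $Y$ be attracting in direction $u$. Suppose that {\rm(S)} and the error bound in direction $u$ hold at each $\bar y\in Y$. Put
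\[
\Lambda^\alpha_u:=\bigcup_{v\in C}\Lambda^\alpha(u,v)\ \cup\bigcup_{v\in C,\ \|v\|=1}\Lambda^\alpha(0,v).
\]
\begin{itemize}
\item[(i)] $\partial V(\bar x;u)\subseteq\bigcup_{\bar y\in Y}\{f_x+P_x^T\lambda\mid\lambda\in\Lambda^1_u\}$.
\item[(ii)] If $V'_\pm(\bar x;u)$ are finite, then $\partial^\infty V(\bar x;u)\subseteq\bigcup_{\bar y\in Y}P_x^T\Lambda^0_u$. If moreover this union lies in $\{0\}$, then $V$ is Lipschitz in direction $u$.
\item[(iii)] Let $u\ne0$. If $Y$ is finite, the cones $\Gamma$ are semialgebraic, and SOSC holds at each $\bar y\in Y$, then Theorem \ref{exact} applies with $r=2$, and
\begin{equation}\label{E2}
E_2(u)=\argmin\big\{\ip\zeta u\ \big|\ \zeta=f_x+P_x^T\lambda,\ \bar y\in Y,\ v\in C,\ \lambda\in\Lambda^1(u,v)\big\},
\end{equation}
where the minimization is over $\zeta$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Theorem \ref{main} and Proposition \ref{explicit}(a). In (ii), all levels in $I_1(u)$ and $I_0(u)$ are finite, and attraction gives $S(\bar x;u)\neq\emptyset$. So Proposition \ref{explicit}(b) and Theorems \ref{main} and \ref{lip} apply.

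For (iii), assumption (A) holds and \eqref{E2} follows from Proposition \ref{explicit}(a). Suppose that (G) fails at $\bar y$. Then there are $z^k\to\bar z$ in $\gph\F$ with
\[
f(z^k)-f(\bar z)<\tau_k^2/k-kt_k,\qquad t_k:=\|x^k-\bar x\|,\quad\tau_k:=\|y^k-\bar y\|.
\]
Comparing with \eqref{expand} for one $\mu$ shows that $\tau_k>0$ for large $k$ and $t_k=o(\tau_k^2)$. A cluster point $v$ of $(y^k-\bar y)/\tau_k$ is then a unit vector in $C$. Comparing for each $\mu\in\Lambda^1$ gives $\ip{H^1(\mu)v}v\le0$. This contradicts SOSC.
\end{proof}

\begin{remark}\label{compare}
Suppose that $\Lambda^1\neq\emptyset$ and that $C$ contains a unit vector $v$. Then $\ip{f_y}v=0$, and every $\lambda\in\Lambda^\alpha$ lies in $\Gamma^\circ\cap\{P_yv\}^\perp=N_\Gamma(0;P_yv)$. So $W^\alpha_{\rm BY}$ contains all of $\alpha f_x+P_x^T\Lambda^\alpha$, whatever $u$ is. For a nonlinear program, Theorem \ref{smooth}(i) keeps only multipliers that maximize $\ip{\nabla_xL^1(\bar z,\cdot)}u$ over $\Lambda^1$ or are critical. It needs no second-order hypothesis.
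\end{remark}

The next theorem shows that no element of \eqref{E2} can be discarded, even for $u\in\mathcal N$. Inf-compactness means that, for some $\varepsilon>0$, the set of $z\in\gph\F$ with $\|x-\bar x\|\le\varepsilon$ and $f(z)\le V(\bar x)+\varepsilon$ is bounded.

\begin{thm}\label{sharp}
Suppose that inf-compactness holds and $S(\bar x)=Y=\{\bar y\}$. Assume {\rm(S)} with $\Gamma$ semialgebraic, SOSC, and Robinson's constraint qualification $\Lambda^0=\{0\}$. Then there is a $C^1$ function $h$ with $h(\bar x,\cdot)=0$ and $\nabla h(\bar x,\cdot)=0$ such that the problem with objective $f+h$ satisfies the same hypotheses, and its value function $\widetilde V$ satisfies
\[
\partial V(\bar x;u)\subseteq\partial\widetilde V(\bar x;u)=E_2(u)\qquad\text{for every }u\ne0.
\]
\end{thm}

\begin{proof}
Robinson's condition implies the error bound and the compactness of $\Lambda^1$ \cite{BS}. By Proposition \ref{explicit}(b) and Theorem \ref{lip} with $u=0$, the function $V$ is Lipschitz near $\bar x$, say with constant $\ell$. So Theorem \ref{exact}(ii) holds for all $u\neq0$. Fix $\omega>0$ with $\|H^1(\mu)\|\le\omega$ on $\Lambda^1$. Fix also a smooth nondecreasing function $\vartheta$ with $\vartheta(t)=t-2$ for $t\le1$ and $\vartheta(t)=0$ for $t\ge4$.

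\emph{Step 1: one subgradient at one scale.} Let $\|u\|=1$, $\zeta\in E_2(u)$ and $\delta>0$. Write $\zeta=f_x+P_x^T\lambda$ with $\lambda\in\Lambda^1(u,v)$, and put $H:=H^1(\lambda)$. Let $D$ be the closed ball about $u$ of radius $\rho$, where $0<\rho\le\min\{\delta,1/4\}$ and $(\ell+\|\zeta\|)\rho\le\omega\delta^2$. Define
\[
B(v'):=\omega\delta^2\vartheta(\|v'-v\|^2/\delta^2)
\]
and, for $w\in D$ and $x=\bar x+s^2w$,
\[
\varphi_s(w):=\inf_{y\in\F(x)}\Big\{\frac{f(x,y)-V(\bar x)}{s^2}+B\Big(\frac{y-\bar y}s\Big)\Big\}.
\]
For small $s$, inf-compactness allows us to restrict $y$ to a fixed compact set. So $\varphi_s$ is finite and lower semicontinuous on $D$. We claim that
\begin{equation}\label{claim}
\liminf_{s\downarrow0}\ \min_{w\in D}\{\varphi_s(w)-\ip\zeta w\}\ge-2\omega\delta^2.
\end{equation}
Take $z^k=(\bar x+s_k^2w^k,\bar y+s_kv^k)\in\gph\F$ with $s_k\downarrow0$ and $w^k\to w$ in $D$. Put $\beta_k:=(f(z^k)-V(\bar x))/s_k^2$. We must show that $\liminf(\beta_k+B(v^k))\ge\ip\zeta w-2\omega\delta^2$. Passing to subsequences, we may assume that $\beta_k$ is bounded above and that one of two cases occurs.

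If $\|v^k-v\|\ge\delta$, then $B(v^k)\ge-\omega\delta^2$. Since $V'(\bar x;u)=\ip\zeta u$, we also have
\[
\liminf\beta_k\ge\ip\zeta u-\ell\rho\ge\ip\zeta w-\omega\delta^2.
\]

Otherwise $v^k\to v'$ with $\|v'-v\|\le\delta$, so $B(v')=\omega\|v'-v\|^2-2\omega\delta^2$. Feasibility and the bound on $\beta_k$ give $v'\in C$. As $-Hv\in N_C(v)$, we have $\ip{Hv}v=0\le\ip{Hv}{v'}$. Hence \eqref{expand} gives
\[
\liminf\beta_k\ge\ip\zeta w+\tfrac12\ip{Hv'}{v'}\ge\ip\zeta w-\tfrac\omega2\|v'-v\|^2.
\]
This proves \eqref{claim} in both cases.

By Proposition \ref{explicit}(a) and Lemma \ref{blow}(b), there are $s_k\downarrow0$ and $w^k\to u$ with $\limsup\varphi_{s_k}(w^k)\le\ip\zeta u-2\omega\delta^2$. Together with \eqref{claim}, this shows that the minimizers of $\varphi_{s_k}(w)-\ip\zeta w+\|w-u\|^2$ over $D$ converge to $u$. By Fermat's rule, there are arbitrarily small $s$ for which
\begin{equation}\label{near}
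\dist(\zeta,\hp\varphi_s(\hat w))\le2\delta\qquad\text{for some }\hat w\in\operatorname{int}D.
\end{equation}

\emph{Step 2: all subgradients.} Choose a sequence $(u^j,\zeta^j)$ in $\{(u,\zeta)\mid\|u\|=1,\ \zeta\in E_2(u)\}$ that has every point of this set as a cluster point. Apply Step 1 to $(u^j,\zeta^j)$ with $\delta=1/j$. This gives functions $B_j$, and we choose scales $s_j$ satisfying \eqref{near} and $s_{j+1}\le s_j/2$. Let $\chi$ be smooth, supported in $\{1/2<\|w\|<2\}$, and equal to $1$ on $\{3/4\le\|w\|\le5/4\}$. Put
\[
h(x,y):=\sum_js_j^2\,\chi\Big(\frac{x-\bar x}{s_j^2}\Big)B_j\Big(\frac{y-\bar y}{s_j}\Big).
\]
The terms have disjoint supports. Since $B_j=O(j^{-2})$ and $\nabla B_j=O(j^{-1})$, on the $j$th support we have, uniformly,
\[
h=O(j^{-2}\|x-\bar x\|),\qquad\nabla_xh=O(j^{-2}),\qquad\nabla_yh=O(j^{-1}\|x-\bar x\|^{1/2}).
\]
So $h$ is $C^1$ and vanishes with its gradient when $x=\bar x$. The new problem satisfies all the hypotheses and has the same sets $E_2(u)$. Hence $\widetilde V$ is Lipschitz near $\bar x$ and $\partial\widetilde V(\bar x;u)\subseteq E_2(u)$.

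On the $j$th ball $D$ we have $\widetilde V(\bar x+s_j^2w)=V(\bar x)+s_j^2\varphi_{s_j}(w)$. By \eqref{near}, there is $\hat w^j$ within $1/j$ of $u^j$ such that $\hp\widetilde V(\bar x+s_j^2\hat w^j)$ contains a vector within $2/j$ of $\zeta^j$. Passing to cluster points gives $E_2(u)\subseteq\partial\widetilde V(\bar x;u)$ for $\|u\|=1$. The case of general $u\neq0$ follows by homogeneity.
\end{proof}

Thus, among problems satisfying these hypotheses, $E_2(u)$ is the smallest upper estimate determined by $\Gamma$, $F(\bar x,\cdot)$ and $\nabla F(\bar x,\cdot)$. The function $h$ need not be $C^2$. For $u\in\mathcal N$ we do not claim optimality within the smaller class of $C^2$ data.

\subsection{Additive perturbations}

If $P(x,y)=x+g(y)$, a change of $x$ alone restores feasibility. So \eqref{eb} holds with $\kappa=1$, and Theorem \ref{smooth}(iii) gives an exact formula with no constraint qualification.

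\begin{cor}
Consider an additively perturbed nonlinear, second-order cone or semidefinite program with $C^2$ data. Suppose that restricted inf-compactness holds in direction $0$, that $Y=S(\bar x)$ is finite, and that SOSC holds at each solution. Then, for all $u$ outside a closed cone of measure zero, $\partial V(\bar x;u)$ equals the set \eqref{E2}. If this set is nonempty, it is a singleton and $V$ is Lipschitz in direction $u$.
\end{cor}

The first two constraints in the next example follow a classical example of Gauvin and Tolle \cite{GT}.

\begin{example}\label{ex}
At $\bar x=0$ consider
\[
\min y_2\quad\text{s.t.}\quad x_1+y_1^2-y_2\le0,\quad x_2-y_1^2-y_2\le0,\quad x_3+y_1^2\le0.
\]
Inf-compactness holds, $S(0)=\{0\}$, and
\begin{gather*}
\Lambda^1=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\},\qquad\Lambda^0=\R_+(0,0,1),\\
C=\R\times\{0\},\qquad e(w,v)=w+v_1^2(1,-1,1).
\end{gather*}
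SOSC holds with $\mu=(1,0,0)$. For $v\in C$, the relation $-H^\alpha(\lambda)v\in N_C(v)$ reads $(\lambda_1-\lambda_2+\lambda_3)v_1=0$.

Let $u=(0,2,-2)$. Then $S(tu)=\{(\pm\sqrt t,t)\}$, so $S$ is not inner calm*. By Remark \ref{compare}, the estimates of \cite{BY} are the unbounded sets $\Lambda^1$ and $\Lambda^0$, and the Lipschitz criterion of \cite{BY} fails.

On the other hand, a direct calculation gives
\[
\Lambda^0_u=\{0\},\qquad\Lambda^1_u=\{(0,1,0),\ (\tfrac12,\tfrac12,0)\}.
\]
The two elements of $\Lambda^1_u$ come from $v_1=0$ and $v_1^2=1$. The Dini derivatives are finite, since $x_1\le V(x)\le\max\{x_1,x_2\}$ for $x_3\le0$. By Theorem \ref{smooth}(ii), $V$ is Lipschitz in direction $u$. By Theorem \ref{exact}(ii),
\[
\partial V(0;u)=E_2(u)=\{(\tfrac12,\tfrac12,0)\}.
\]
This agrees with the formula $V(x)=\max\{x_1,\frac12(x_1+x_2),x_2+x_3\}$, valid for $x_3\le0$.

For $u=(0,0,-1)$, the set $E_2(u)$ is the segment from $(1,0,0)$ to $(0,1,0)$, while $\partial V(0;u)$ is the segment from $(1,0,0)$ to $(\frac12,\frac12,0)$. So the exceptional cone cannot be omitted.
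\end{example}

\subsection{Semialgebraic case}

For semialgebraic data, which may be nonsmooth, some finite order is exact without any second-order hypothesis.

\begin{cor}
Let $f$, $P$ and $\Gamma$ be semialgebraic, and let $Y=S(\bar x)$ be finite. Suppose that restricted inf-compactness and the error bound at each solution hold in direction $0$. Suppose also that $V(x)\ge V(\bar x)-c\|x-\bar x\|$ near $\bar x$ for some $c\ge0$. Then there is an integer $r$ such that $\partial V(\bar x;u)=E_r(u)$ for all $u$ outside a closed cone of dimension less than $n$.
\end{cor}

\begin{proof}
Fix $\bar y\in Y$, and intersect $\gph\F$ with a small closed ball about $\bar z$. On this compact set, the semialgebraic function
\[
\phi(z):=f(z)-V(\bar x)+(c+1)\|x-\bar x\|
\]
is continuous and nonnegative, and it vanishes only at $\bar z$. The \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $\|y-\bar y\|^r\le c'\phi(z)$ for some integer $r$ and some $c'>0$. The largest of these exponents over $Y$ satisfies (A) and (G). Apply Theorem \ref{exact}(iii).
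\end{proof}

\end{document}
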